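# A data driven interpoint distance test that attains the high dimensional power envelope under symmetric weakly mixing noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the one-sample location problem when the sample size $n$ is fixed and the dimension $d$ diverges. The noise is a random multiple of a symmetric, stationary and weakly mixing sequence. Its law is otherwise arbitrary: no moment, density or mixing rate is assumed. Power is averaged over isotropic Gaussian location vectors with squared length of order $\sqrt d$. For levels $\alpha\ge 2^{1-n}$, we find the exact limit of the largest average power among all tests that keep their level for independent symmetric observations. This envelope depends on the law of the sequence through a single information number. We then construct one sign-flip test, based on interpoint distances chosen from the data, that attains the envelope under every such noise law, whether the information is finite or infinite.

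**Keywords** adaptive test, Fisher information, HDLSS data, power envelope, score matching, weak mixing.

## 1 Introduction

Suppose that $\mathbf X_1,\ldots,\mathbf X_n$ are independent random vectors in $\mathbb R^d$, each symmetric about $\boldsymbol\theta$, and that we wish to test $H_0:\boldsymbol\theta=\mathbf 0$. Saha et al. (2016) compared functions of the distances from $\mathbf X_i$ to $\mathbf X_j$ and to $-\mathbf X_j$, and calibrated the resulting statistics by sign flips. Under weak dependence, they proved consistency in the high dimension low sample size (HDLSS) regime, where $n$ is fixed and $d\to\infty$. Their Euclidean result concerns signals with $\|\boldsymbol\theta\|^2$ of order at least $d$. Different functions did best for different distributions, and their article ends by asking for a data driven choice. This raises two questions. How much power can any valid test have? Can one test have that power without knowing the distribution?

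The tests of Chen and Qin (2010) and Wang et al. (2015) use inner products of the observations and of their spatial signs. Chakraborty and Chaudhuri (2017) compared such tests for randomly scaled $\rho$-mixing sequences, and Feng et al. (2021) found the best weighting of spatial signs in elliptical models. Chen et al. (2019) and Feng et al. (2026) exploit dependence through estimated linear transformations. Li (2023) treats fixed $n$, Dobriban (2022) gives consistency conditions for sign-flip tests, and Biggs et al. (2023) learn and combine kernels within a permutation test. These results do not identify the best attainable power under unknown nonlinear dependence.

Closer in aim is the theory of adaptation (Stone (1975); Bickel (1982)). Its time series versions by Kreiss (1987) and Drost et al. (1997) assume parametric dynamics driven by independent innovations. For matrices with independent noise entries, Perry et al. (2018) showed the value of an entrywise score transformation, and Montanari et al. (2018) estimated that transformation from the data.

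In this article, we answer both questions for power averaged over the direction of $\boldsymbol\theta$, when the noise is any randomly scaled, symmetric, stationary and weakly mixing sequence. To our knowledge, neither the envelope nor the possibility of attaining it was known in this generality.

The main obstacle is the absence of rates. The best statistic is a sum of inner products of score vectors. Consistent estimation of these vectors gives errors of order $o(d)$ in the inner products, whereas $o(\sqrt d)$ is needed. Even strong mixing does not ensure a central limit theorem (Herrndorf (1983)). We get around this by building statistics whose mean shift and mean square can both be read off the data using stationarity alone.

Section 2 describes the envelope, Section 3 constructs the test, and Section 4 gives examples. Section 5 discusses the limits of the results. Proofs are in the Appendix.

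## 2 Tests based on distances between score vectors

Fix $n\ge2$ and $\alpha\in[2^{1-n},1)$. Let $\mathcal D_\alpha$ be the class of tests $\phi:(\mathbb R^d)^n\to[0,1]$ such that
$$2^{-n}\sum_{a\in\{-1,1\}^n}\phi(a_1\mathbf x_1,\ldots,a_n\mathbf x_n)\le\alpha\quad\text{for all }\mathbf x_1,\ldots,\mathbf x_n .$$
These are exactly the tests that have level $\alpha$ whenever the observations are independent and symmetric about $\mathbf 0$ (for necessity, take $\mathbf X_i=\pm\mathbf x_i$). The class contains the sign-flip test based on any statistic, including statistics tailored to the true noise law.

We study power under the following conditions. Here $S$ is the shift, $(Sz)^{(q)}=z^{(q+1)}$.

**(A1)** $X_i^{(q)}=\theta^{(q)}+R_iZ_i^{(q)}$ for $q=1,\ldots,d$. The $Z_i$ are independent copies of a stationary sequence $Z=(Z^{(q)})_{q\in\mathbb Z}$ with $Z\overset{\mathcal D}{=}-Z$. The $R_i$ are i.i.d., positive and independent of the $Z_i$. The laws of $Z$ and $R_i$ do not depend on $d$.

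**(A2)** $Z$ is weakly mixing: $d^{-1}\sum_{q=1}^d|\mathrm{cov}\{h(Z),h'(S^qZ)\}|\to0$ for all bounded measurable $h,h'$.

Condition (A2) holds for every strongly mixing or $\rho$-mixing sequence, every Gaussian sequence with a spectral density, and every time invariant function of an i.i.d. sequence.

For a fixed $c>0$, let $\Pi_d=N(\mathbf 0,cd^{-1/2}\mathbf I_d)$ and define the average power
$$P_d(\phi)=\int E_{\boldsymbol\theta}(\phi)\,\Pi_d(d\boldsymbol\theta).$$
Under $\Pi_d$, the direction of $\boldsymbol\theta$ is uniform and $\|\boldsymbol\theta\|^2/\sqrt d\to c$ in probability.

We call $s$ a *score* of $Z$ if $E s(Z)^2<\infty$ and
$$E[s(Z)h(Z)]=E[\partial_0h(Z)] \tag{1}$$
for every bounded $C^1$ function $h$ of finitely many coordinates with bounded gradient. Here $\partial_q$ is the derivative in coordinate $q$. A score, if it exists, is unique and odd. Define
$$\mathcal I=\sum_{q\in\mathbb Z}\big\{E[s(Z)s(S^qZ)]\big\}^2\in(0,\infty],$$
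and put $\mathcal I=\infty$ if there is no score. When there is one, let $\mathbf s_i=(s(S^qZ_i)/R_i)_{q=1}^d$ and
$$T_{ij}=\frac{\|\mathbf s_i+\mathbf s_j\|^2-\|\mathbf s_i-\mathbf s_j\|^2}{4\sqrt d}=\frac{\langle\mathbf s_i,\mathbf s_j\rangle}{\sqrt d},\qquad \mathcal I_{ij}=\frac{\mathcal I}{(R_iR_j)^2}.$$

The next lemma explains the role of these distances. Write $Y_i=R_iZ_i$. For an $n\times n$ correlation matrix $C$, let $\mathbf X(C)$ have entries $Y_i^{(q)}+\varepsilon_i^{(q)}$, where the vectors $(\varepsilon_1^{(q)},\ldots,\varepsilon_n^{(q)})$ are i.i.d. $N(\mathbf 0,cd^{-1/2}C)$ and independent of everything else. The identity matrix gives independent symmetric observations. The matrix of ones gives the alternative averaged over $\Pi_d$.

**Lemma 1.** *Assume (A1), suppose that $Z$ has a score, and condition on the $R_i$. Let $C_\rho$, $\rho_0\le\rho\le\rho_1$, be an affine path of correlation matrices with derivative $\dot C$. For every bounded measurable $h$,*
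$$Eh(\mathbf X(C_{\rho_1}))-Eh(\mathbf X(C_{\rho_0}))=c\int_{\rho_0}^{\rho_1}E\Big[h(\mathbf X(C_\rho))\sum_{i<j}\dot C_{ij}T_{ij}\Big]d\rho .$$

For an array $y=(y_{ij})_{i<j}$, let $m_>$ and $m_=$ count the sign vectors $a$ for which $\sum a_ia_jy_{ij}$ is greater than, or equal to, $\sum y_{ij}$. The sign-flip rule of exact size $\alpha$ is
$$\phi^\circ(y)=\min\{1,(2^n\alpha-m_>)_+/m_=\}.$$
With standard normal $\xi_{ij}$, independent of each other and of the $R_i$, put
$$\beta(\mu)=E\,\phi^\circ\Big(\Big(\frac{\xi_{ij}}{R_iR_j}+\frac{\mu}{(R_iR_j)^2}\Big)_{i<j}\Big),\qquad\beta(\infty)=1 .$$

**Theorem 1.** *Assume (A1) and (A2), and let $d\to\infty$.*

*(a) If $\mathcal I<\infty$, then given the $R_i$, the $T_{ij}$ converge jointly in distribution to independent $N(0,\mathcal I_{ij})$ variables.*

*(b) Whether or not $\mathcal I$ is finite, $\sup_{\phi\in\mathcal D_\alpha}P_d(\phi)\to\beta(c\sqrt{\mathcal I})$.*

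## 3 A test based on data driven distance functions

Let $\ell=\lfloor d^{7/8}\rfloor$ and $N=d-\ell$. Let $\sigma$ be the cyclic shift on $\mathbb R^N$, $(\sigma x)_q=x_{q-1}$. Let $\mathcal F$ consist of the finite linear combinations of functions $z\mapsto\sin\langle w,z\rangle$ with $w$ finitely supported. Let $\mathcal F_{\mathbb Q}$ be the countable subclass with rational coefficients and rational $w$.

We first define a transformation that applies $f\in\mathcal F_{\mathbb Q}$ along a vector and then damps large Fourier coefficients. The damping is what controls long memory. Take integers $k\ge2$ and $M\ge1$, and put $b=\lfloor N/k\rfloor$. For $x\in\mathbb R^N$ and $\omega=2\pi h/N$, $0\le h<N$, write $\hat x(\omega)=b^{-1/2}\sum_qx_qe^{-\mathrm iq\omega}$. Define $\Psi:\mathbb R^N\to\mathbb R^N$ by
$$\widehat{\Psi(x)}=\psi(\hat x),\qquad\psi(z)=z\,(1+|z|^2/M^2)^{-1/2}.$$
Let $F(x)_q=f(S^qx)$ for $\ell<q\le N-\ell$, and $F(x)_q=0$ otherwise. Let $P_t$ be the projection on coordinates $t+1,\ldots,t+b$. Set
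$$g(x)=\frac1b\sum_{t=\ell}^{N-\ell-b}\Psi\big(P_tF(x)\big). \tag{2}$$

A *candidate* is a quadruple $(f,f',k,M)$ with $f,f'\in\mathcal F_{\mathbb Q}$. It yields two maps $g,g'$ through (2). Enumerate the candidates by $m=1,2,\ldots$. The *size* of candidate $m$ is the largest of $m$, $k$, $M$, the largest $|q|$ on which $f$ or $f'$ depends, and the supremum norms of $f,f'$ and of their partial derivatives up to order two. In dimension $d$ we use the candidates of size at most $\log d$. For the finitely many $d$ at which the construction is undefined, all statistics are set to zero.

Draw $U$ uniformly from $\{0,\ldots,\ell\}$, independently of the data. For a pair $i<j$, take the windows
$$x=(X_i^{(U+1)},\ldots,X_i^{(U+N)}),\qquad x'=(X_j^{(1)},\ldots,X_j^{(N)}).$$
For each candidate and each lag $u=0,\ldots,\ell$, compute
$$t_u^m=\frac{\|\sigma^ug(x)+g'(x')\|^2-\|\sigma^ug(x)-g'(x')\|^2}{4\sqrt d},\qquad
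\lambda_u^m=\frac1d\big\langle\sigma^u\nabla g(x)\sigma^{-u},\nabla g'(x')\big\rangle_F ,$$
where $\nabla g$ is the Jacobian matrix and $\langle\cdot,\cdot\rangle_F$ is the Frobenius inner product. The lag $u=U$ aligns the two windows correctly, and $\lambda_U^m$ measures the response of $t_U^m$ to a common location vector. The other lags act as replicates. With $\bar\lambda^m=\operatorname{avg}_u\lambda_u^m$, put
$$\Gamma^m=2\bar\lambda^m-\operatorname{avg}_u\big\{(t_u^m)^2+(\lambda_u^m-\bar\lambda^m)^2\big\},\qquad W_m=\frac{d^{\,\Gamma^m}}{\sum_{m'}d^{\,\Gamma^{m'}}}. \tag{3}$$
Finally, define
$$\widehat T_{ij}=\sum_mW_mt_U^m,\qquad\widehat\Lambda_{ij}=\sum_mW_m\lambda_U^m,\qquad\hat\phi=\phi^\circ\big((\widehat T_{ij})_{i<j}\big).$$

The criterion (3) is a bilinear relative of score matching (Cox (1985); Hyvärinen (2005)). Lagged copies serve as replicates in shift tests of independence (see Harris (2020)), and soft maxima over kernels appear in Biggs et al. (2023). Like the scale estimates of Saha et al. (2016), the weights are unchanged by sign flips.

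**Lemma 2.** *If the $\mathbf X_i$ are independent and symmetric about $\mathbf 0$, then $E\hat\phi=\alpha$. In particular, $\hat\phi$ averaged over $U$ belongs to $\mathcal D_\alpha$.*

The next lemma needs neither a score nor mixing. The argument $Y$ means that a statistic is computed from the noise alone.

**Lemma 3.** *Assume (A1) and condition on the $R_i$. Uniformly in $C$,*
$$E\big[\widehat T_{ij}(\mathbf X(C))-\widehat T_{ij}(Y)-cC_{ij}\widehat\Lambda_{ij}(Y)\big]^2\to0 .$$
*The same holds for $(t_U^m,\lambda_U^m)$ in place of $(\widehat T_{ij},\widehat\Lambda_{ij})$, for each $m$.*

The following theorem is the main result. Note that $\hat\phi$ depends neither on $c$ nor on the laws of $Z$ and $R_i$.

**Theorem 2.** *Under (A1) and (A2), for every $c>0$,*
$$\int\big|E_{\boldsymbol\theta}(\hat\phi)-\beta(c\sqrt{\mathcal I})\big|\,\Pi_d(d\boldsymbol\theta)\to0\quad\text{as }d\to\infty.$$
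*Consequently, $\sup_{\phi\in\mathcal D_\alpha}P_d(\phi)-P_d(\hat\phi)\to0$.*

The same statistic also serves when validity is wanted only within the model.

**Corollary 1.** *Assume (A1) and (A2) with $R_i\equiv1$ and $\mathcal I<\infty$. Any sequence of tests having level $\alpha$ for all noise laws satisfying (A1) and (A2) has*
$$\limsup P_d(\phi)\le\Phi\Big(c\sqrt{\tbinom n2\mathcal I}-z_\alpha\Big),$$
*where $z_\alpha$ is the upper $\alpha$ normal quantile. The test that rejects when $\sum\widehat T_{ij}>z_\alpha|\sum\widehat\Lambda_{ij}|^{1/2}$ has limiting size $\alpha$ under the given noise law, and its average power converges to this bound.*

## 4 Analysis of some examples

Here and below, integrals over frequencies use the uniform probability measure on $[-\pi,\pi]$.

First let $R_i\equiv1$ and let the coordinates be i.i.d. with finite Fisher information $I$. Then $\mathcal I=I^2$, so the limiting power of $\hat\phi$ is $\beta(cI)$. If the variance $v$ is finite, the central limit theorem gives $\beta(c/v)$ for the sign-flip test based on $\sum\langle\mathbf X_i,\mathbf X_j\rangle$, the statistic of Chen and Qin (2010). For Laplace coordinates, that test needs twice the squared signal that $\hat\phi$ needs. For uniform coordinates there is no score, and the power of $\hat\phi$ tends to one for every $c$.

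Next let $Z$ be Gaussian with a spectral density $p$ bounded away from zero, which allows long memory. The score is linear, with spectral density $1/p$, so $\mathcal I=\int p^{-2}$. If $p$ is also bounded, the inner product test has limiting power $\beta(c(\int p^2)^{-1/2})$. For the correlations $(-0.99)^{|q-q'|}$ used by Saha et al. (2016), the two values of $c$ that give equal average power differ by a factor of about 1200.

Multivariate $t$ and Cauchy laws arise from a Gaussian $Z$ with random $R_i$. Symmetric stationary GARCH sequences and moving averages of symmetric stable variables are also covered. No formula for their scores is needed.

## 5 Concluding remarks

We have determined the HDLSS power envelope for randomly scaled, symmetric, stationary and weakly mixing noise. We have also shown that a data driven choice of interpoint distances attains it. In this setting, knowledge of the noise law gives no asymptotic advantage in designing a test in $\mathcal D_\alpha$, and statistics other than sums over pairs give none either.

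The results have three limits. The power statements concern all location vectors outside a set of vanishing $\Pi_d$-probability, and not every direction. Stationarity excludes arbitrary coordinatewise scales. Finally, convergence is proved for each noise law separately and without a rate. The list of candidates grows very slowly, so the test shows what is attainable and is not tuned for practical use.

## Appendix

We condition on the $R_i$ throughout. The symbol $\lesssim$ hides a factor polynomial in the size of the candidate, and hence in $\log d$. This factor may depend on $c$. The symbol $\operatorname{avg}$ without a subscript is an average over the $N$ Fourier frequencies.

We shall use $N/b\le2k$ and Parseval's identities
$$\|x\|^2=b\operatorname{avg}|\hat x|^2,\qquad\sum_{u=0}^{N-1}\langle\sigma^ux,v\rangle^2=b^2\operatorname{avg}|\hat x|^2|\hat v|^2. \tag{4}$$
The map $\psi$ shrinks radially, is bounded by $M$, and has bounded second derivatives. Its Jacobian is symmetric, with eigenvalues $(1+|z|^2/M^2)^{-1/2}$ and $(1+|z|^2/M^2)^{-3/2}$. Therefore $\Psi$ commutes with $\sigma$, and
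$$0\preceq\nabla\Psi\preceq \mathbf I,\qquad\operatorname{tr}(\mathbf I-\nabla\Psi(x))\le\frac{3k\|x\|^2}{M^2},\qquad\langle x,x-\Psi(x)\rangle\ge\|x-\Psi(x)\|^2. \tag{5}$$

**Proof of Lemma 1:** Let $h$ be smooth with compact support. By Gaussian interpolation (Price (1958)),
$$\frac{d}{d\rho}Eh(\mathbf X(C_\rho))=\frac c{\sqrt d}\sum_{i<j}\dot C_{ij}\sum_{q=1}^dE\,\frac{\partial^2h(\mathbf X(C_\rho))}{\partial x_i^{(q)}\partial x_j^{(q)}} .$$
Apply (1) first to $Y_i$ and then to the independent sequence $Y_j$. The last expectation becomes $E[h\,s_i^{(q)}s_j^{(q)}]$. Integration in $\rho$ gives the claim for such $h$. Both sides are integrals of $h$ against finite signed measures, so the claim extends to bounded measurable $h$. $\square$

**Proof of Lemma 2:** The maps $g,g'$ are odd, so their Jacobians are even. Replacing each $\mathbf X_i$ by $a_i\mathbf X_i$ multiplies $t_u^m$ by $a_ia_j$ and leaves $\lambda_u^m$ and $W_m$ unchanged. Hence $\widehat T_{ij}$ is multiplied by $a_ia_j$. For each $U$, the average of $\hat\phi$ over sign flips is therefore $\alpha$. $\square$

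Let $\zeta_t$ be square integrable random vectors, indexed as in (2), such that the $\sigma^{-t}\zeta_t$ have a common law. We then say that $y=b^{-1}\sum_t\zeta_t$ has *profile* $w(\omega)=E|\hat\zeta_t(\omega)|^2$.

**Lemma 4.** *If $y$ has profile $w$, then $Eyy^\top\preceq2kC_w$, where $C_w$ is the circulant matrix with eigenvalues $w(\omega)$. If $y'$ is independent of $y$ and has profile $w'$, then for every $u$,*
$$E\langle\sigma^uy,y'\rangle^2\le4k^2d\,\operatorname{avg}(ww').$$

**Proof:** Let $\zeta$ have the common law. By the Cauchy–Schwarz inequality and (4),
$$E\langle y,v\rangle^2\le\frac N{b^2}\sum_{t=0}^{N-1}E\langle\sigma^t\zeta,v\rangle^2=\frac Nb\,v^\top C_wv .$$
The second claim follows because $\sigma$ commutes with $C_w$ and $\operatorname{tr}(C_wC_{w'})=N\operatorname{avg}(ww')$. $\square$

In particular, $Eg(x)g(x)^\top\preceq2kM^2\mathbf I$ when $x$ is a window of any stationary sequence.

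**Proof of Lemma 3:** We begin with deterministic bounds. Since $|\hat g|\le2kM$, (4) gives
$$\|g(x)\|^2\lesssim d,\qquad\sum_u\langle\sigma^ug(x),v\rangle^2\lesssim d\|v\|^2. \tag{6}$$
We have $\nabla g=b^{-1}\sum_t\nabla\Psi(P_tF)P_t\nabla F$. The matrix $\nabla F$ is banded with bounded Lipschitz entries. Also, $\|\nabla\Psi(x)-\nabla\Psi(y)\|_F^2\lesssim N\operatorname{avg}|\hat x-\hat y|^2\lesssim\|x-y\|^2$. Hence
$$\|\nabla g\|_{op}\lesssim1,\qquad\|\nabla g(x)-\nabla g(y)\|_F\lesssim\|x-y\|. \tag{7}$$

Next let $\varepsilon\sim N(\mathbf 0,cd^{-1/2}\mathbf I_N)$ and fix $x$. The first order Taylor remainder of $F(x+\varepsilon)$ has squared norm $\lesssim\sum_q\varepsilon_q^4$. That of $\Psi$, for the increment $v=P_t\nabla F(x)\varepsilon$, has squared norm $\lesssim b\operatorname{avg}|\hat v|^4$. Each $\hat v(\omega)$ is centered Gaussian with variance $\lesssim d^{-1/2}$. As $\Psi$ is 1-Lipschitz, we get
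$$E\|g(x+\varepsilon)-g(x)-\nabla g(x)\varepsilon\|^4\lesssim1. \tag{8}$$

Condition on $U$. Let $x,x'$ be the windows of $Y_i,Y_j$, and let $\varepsilon,\varepsilon'$ be the windows of their perturbations. Put $y=\sigma^Ug(x)$ and $y'=g'(x')$, and let $\Delta,\Delta'$ be the changes in $y,y'$ caused by the perturbations. The change in $t_U^m$ is
$$d^{-1/2}\{\langle\Delta,y'\rangle+\langle y,\Delta'\rangle+\langle\Delta,\Delta'\rangle\}.$$
Here $y'$ is independent of $\Delta$, $y$ is independent of $\Delta'$, and $E\|\Delta\|^2+E\|\Delta'\|^2\lesssim\sqrt d$. By Lemma 4, the first two terms contribute $\lesssim d^{-1/4}$ in $L^2$. By (8), up to an error of the same order, the third contributes
$$d^{-1/2}\big\langle\sigma^U\nabla g(x)\sigma^{-U}(\sigma^U\varepsilon),\,\nabla g'(x')\varepsilon'\big\rangle .$$
Corresponding coordinates of $\sigma^U\varepsilon$ and $\varepsilon'$ have correlation $C_{ij}$, except for the first $U$, which are independent. Given $Y$, this Gaussian bilinear form thus has mean $cC_{ij}\lambda_U^m(Y)$ up to an error $\lesssim\ell/d$. By (7), its standard deviation is $\lesssim d^{-1/2}$. This proves the claim for each candidate, with $L^2$ error $\lesssim d^{-1/8}$.

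It remains to control the weights. By (6) and (7), $\{\operatorname{avg}_u(t_u^m)^2\}^{1/2}$ is $\lesssim\sqrt{d/\ell}$ and has Lipschitz constant $\lesssim\ell^{-1/2}$ as a function of $(x,x')$. Also $|\lambda_u^m|\lesssim1$, with Lipschitz constant $\lesssim d^{-1/2}$. So $\Gamma^m$ has Lipschitz constant $\lesssim\sqrt d/\ell$. There are at most $\log d$ candidates, and therefore
$$\sum_m|W_m(\mathbf X(C))-W_m(Y)|+|\widehat\Lambda_{ij}(\mathbf X(C))-\widehat\Lambda_{ij}(Y)|\le(\log d)^{O(1)}d^{-3/8}(\|\varepsilon\|+\|\varepsilon'\|). \tag{9}$$
Given $U$, the right side is independent of $Y$, and its $L^2$ norm is $(\log d)^{O(1)}d^{-1/8}$. Since $E\,t_U^m(Y)^2\lesssim1$ by Lemma 4, summing over $m$ completes the proof. $\square$

In Lemmas 5–7 we assume (A1) and (A2), fix a pair $i<j$, and compute all statistics from $Y$. The windows $(x,x')$ are then independent of $U$, by stationarity and the independence of $Y_i$ and $Y_j$. Quantities attached to $f$ refer to $Y_i$, and those attached to $f'$ refer to $Y_j$.

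Write $\|f\|$ for the $L^2$ norm of a function of the noise. Let $\mu_f$ be the spectral measure of $(f\circ S^q)_q$, and let $p_f$ be the density of its absolutely continuous part. Spectral and cross-spectral measures are continuous in total variation under $L^2$ convergence. For $f\in\mathcal F$, put
$$D_f(\omega)=\sum_qE(\partial_qf)e^{\mathrm iq\omega},$$
and let $L(f)$ be the supremum of the operator norm of the Jacobian of $z\mapsto(f(S^qz))_{q\in\mathbb Z}$.

For a finite real filter $a(\omega)=\sum a_qe^{\mathrm iq\omega}$, put $a*f=\sum a_qf\circ S^q$. Then $D_{a*f}=aD_f$ and $p_{a*f}=|a|^2p_f$. Filtering multiplies $L(f)$ and $\|f\|$ by at most $\sup|a|$.

We need three standard facts.

- By uniqueness of Fourier transforms, $\mathcal F_{\mathbb Q}$ is dense among the odd square integrable functions of the noise.
- By Fejér approximation, any bounded $a_0$ with $a_0(-\omega)=\overline{a_0(\omega)}$ is an almost everywhere limit of filters with rational coefficients, bounded by $\sup|a_0|+1$.
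- With $K_b$ the Fejér kernel, $E|\widehat{P_tF}|^2=K_b*\mu_f$. If $\omega_N$ is the Fourier frequency nearest to $\omega$, then $(K_b*\mu_f)(\omega_N)\to p_f(\omega)$ almost everywhere. This is Lebesgue's theorem on Fejér means (Zygmund (2002), Chapter III). The displacement is harmless, since $K_b(\omega+h)=O(b/(1+b^2\omega^2))$ for $|h|\le\pi/b$.

Finally, let $\kappa=b^{-1}\sum_tP_t$. This diagonal matrix has entries in $[0,1]$. They vanish in the first and last $\ell$ places, and all but $2b+2\ell$ of them equal one. Uniformly in $u\le\ell$, $d^{-1}\sum_q\kappa_q\kappa_{q-u}\to1-4/(3k)$.

**Lemma 5.** *Fix a candidate for which $L(f),L(f'),\|f\|,\|f'\|\le L_0$. There is a constant $B(k,L_0)$ such that*
$$\limsup_d E\Big[\lambda_U^m-\Big(1-\frac4{3k}\Big)\int D_f\overline{D_{f'}}\Big]^2\le\frac{B(k,L_0)}{M^2},$$
$$\limsup_dE(t_U^m)^2\le4k^2\int\min(M^2,p_f)\min(M^2,p_{f'}).$$

**Proof:** We have $\nabla g-\kappa\nabla F=b^{-1}\sum_t\{\nabla\Psi(P_tF)-\mathbf I\}P_t\nabla F$. By (5), $E\|\nabla\Psi(P_tF)-\mathbf I\|_F^2\le3kb\|f\|^2/M^2$. Also $\|\nabla g\|_{op}\le2kL_0$. So replacing $\nabla g,\nabla g'$ by $\kappa\nabla F,\kappa\nabla F'$ changes $\lambda_u^m$ by at most $B(k,L_0)/M^2$ in mean square.

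After this replacement, $\lambda_u^m$ has the law of $d^{-1}\sum_q\kappa_q\kappa_{q-u}H_q$, where
$$H_q=\sum_v(\partial_vf)(S^qY_i)\,(\partial_vf')(S^qY_j).$$
The bounded stationary sequence $H_q$ has mean $\int D_f\overline{D_{f'}}$. By (A2) and independence, its absolute autocovariances tend to zero in the Cesàro sense. The variance of the weighted average therefore tends to zero, uniformly in $u$. This proves the first claim.

The profile of $g(x)$ is at most $\min(M^2,K_b*\mu_f)$. Lemma 4 and bounded convergence give the second claim. $\square$

**Lemma 6.** *If $\mathcal I<\infty$, then for every $\eta>0$ there are a candidate $m$ and a constant $\lambda^\circ$ such that*
$$\limsup_d\big\{E(t_U^m-T_{ij})^2+E(\lambda_U^m-\lambda^\circ)^2\big\}\le\eta .$$

**Proof:** We describe the choice of $f$. The choice of $f'$ is the same, with common values of $k$, $\delta$ and $M$. In this proof, $s$ is the score of $Y_i$ and $\mathbf s$ is the vector of its shifts over the window. As $\mathcal I<\infty$, the sequence $(s\circ S^q)$ has a spectral density $J\in L^2$. Fix $k$ and $\delta\in(0,1)$, and take $f_0\in\mathcal F_{\mathbb Q}$ with $\|f_0-s\|\le\delta$.

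We first show that $\Psi$ hardly changes the score. Let $F_0$ correspond to $f_0$, and put $v=P_tF_0-\Psi(P_tF_0)$. By (1) and (5),
$$E\langle P_t\mathbf s,v\rangle=E\operatorname{tr}\{P_t(\mathbf I-\nabla\Psi)P_t\nabla F_0\}\le3kb\,L(f_0)\|f_0\|^2/M^2 .$$
Again by (5),
$$\|v\|^2\le\langle P_tF_0,v\rangle\le\tfrac12\|P_t(F_0-\mathbf s)\|^2+\tfrac12\|v\|^2+\langle P_t\mathbf s,v\rangle .$$
Hence $E\|v\|^2/b\le\delta^2+6kL(f_0)\|f_0\|^2/M^2$. Put $r(\omega)=E|\widehat{P_t\mathbf s}-\psi(\widehat{P_t\mathbf s})|^2$. Since $x\mapsto x-\Psi(x)$ is 1-Lipschitz, $\operatorname{avg}r\le5\delta^2$ for all large $M$, uniformly in $d$.

We also have $r\le K_b*J$ and $r^2\le2r/\delta+2(r-1/\delta)_+^2$. Since $b\le N$, $\operatorname{avg}(K_b*h)=\int h$ for integrable $h$. Jensen's inequality now gives
$$\operatorname{avg}r^2\le10\delta+2\int(J-1/\delta)_+^2. \tag{10}$$
Fix $M$ so large that (10) holds, and so that the first bound in Lemma 5 is at most $\eta/2$ for all filtered versions of $f_0,f_0'$ with $\sup|a|\le2$.

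Next we choose the filter. The set $A=\{p_{f_0-s}>1\}$ has measure at most $\delta^2$. Let $a$ converge almost everywhere to the indicator of $A^c$, with $\sup|a|\le2$. Then $p_{a*f_0-s}$ converges to $p_{f_0-s}$ off $A$ and to $J$ on $A$. By bounded convergence, some $f=a*f_0\in\mathcal F_{\mathbb Q}$ satisfies
$$\int\min(4M^2,p_{f-s})^2\le2\delta^2+\int_AJ^2. \tag{11}$$

For this $f$, the error $g(x)-\kappa\mathbf s$ has profile $w\le2\min(4M^2,K_b*\mu_{f-s})+2r$. By (10) and (11), $\limsup_d\operatorname{avg}w^2$ is bounded by a quantity that tends to zero with $\delta$ and does not depend on $M$. The vector $\kappa\mathbf s$ has profile $K_b*J$, and $\operatorname{avg}(K_b*J)^2\le\int J^2$. Apply Lemma 4 and the Cauchy–Schwarz inequality to the three cross terms. For fixed $k$, they show that
$$\limsup_dE\big[t_U^m-d^{-1/2}\langle\sigma^U\kappa\mathbf s,\kappa\mathbf s'\rangle\big]^2$$
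can be made arbitrarily small by the choice of $\delta$.

Lastly, the difference between $T_{ij}$ and $d^{-1/2}\langle\sigma^U\kappa\mathbf s,\kappa\mathbf s'\rangle$ is $d^{-1/2}\sum_qe_qs_i^{(q)}s_j^{(q)}$. The coefficients $e_q\in[0,1]$ are nonrandom given $U$, and at most $2b+O(\ell)$ of them are nonzero. Its mean square is therefore at most $(2/k+o(1))\mathcal I_{ij}$. Choose $k$ large and then $\delta$ small. $\square$

**Lemma 7.** *If $\mathcal I=\infty$, then for all $K,\eta>0$ there is a candidate $m$ with $\limsup_dP(\Gamma^m\le K)\le\eta$.*

**Proof:** We first show that, for the sequence $Z$,
$$\sup_{f\in\mathcal F}\int|D_f|^4/p_f^2=\infty, \tag{12}$$
where $0/0=0$. Suppose that the supremum is $K_0<\infty$. Then
$$|E\partial_0f|=\Big|\int D_f\Big|\le\Big(\int\frac{|D_f|^2}{p_f}\Big)^{1/2}\Big(\int p_f\Big)^{1/2}\le K_0^{1/4}\|f\| .$$
By the Riesz representation theorem, some odd $s\in L^2$ satisfies (1) for all sines. For cosines, both sides of (1) vanish by symmetry. Fourier inversion, followed by truncation and smoothing, extends (1) to all admissible $h$. So $s$ is a score.

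By (1), $D_f$ is the cross-spectral density of $f$ and $s$. Let $f\to s$ in $L^2$ within $\mathcal F$. It follows that $\mu_s$ has a density $J$, and that $D_f\to J$ and $p_f\to J$ in $L^1$. Fatou's lemma along a subsequence gives $\mathcal I=\int J^2\le K_0$. This contradiction proves (12).

Rescale the argument of a function from (12) by $R_i$ and by $R_j$, and approximate the two results within $\mathcal F_{\mathbb Q}$. In this way we find $f_0,f'\in\mathcal F_{\mathbb Q}$ and $\gamma>0$ for which
$$Q=\int\frac{|D_{f_0}D_{f'}|^2}{p_{f_0}p_{f'}+\gamma}$$
is as large as we please. For $\delta>0$, put $a_0=\delta\,\overline{D_{f_0}}D_{f'}/(p_{f_0}p_{f'}+\gamma)$. This function is bounded, and
$$\int a_0D_{f_0}\overline{D_{f'}}=\delta Q,\qquad\int|a_0|^2p_{f_0}p_{f'}\le\delta^2Q .$$

Take $k=2$. Choose $M$ so that the first bound in Lemma 5 is at most $1/4$ for all $f=a*f_0$ with $\sup|a|\le\sup|a_0|+1$. Then choose a rational filter $a$ close enough to $a_0$. Lemma 5 and bounded convergence give
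$$\limsup_dE(\lambda_U^m-\delta Q/3)^2\le1,\qquad\limsup_dE(t_U^m)^2\le16\delta^2Q+1 .$$
As $U$ is independent of the windows, $\limsup_dE|\Gamma^m-2\delta Q/3|\le16\delta^2Q+4$. By Markov's inequality,
$$\limsup_dP(\Gamma^m\le\delta Q/3)\le48\delta+12/(\delta Q).$$
Take $\delta$ small and $Q$ large. $\square$

**Proof of Theorems 1 and 2:** Fix a pair $i<j$ and drop its subscripts where convenient. Statistics without an argument are computed from $Y$. Put $\bar\Lambda=\sum W_m\bar\lambda^m$ and $\bar\Gamma=\sum W_m\Gamma^m$. The weights are functions of the windows, which are independent of $U$. Jensen's inequality therefore gives
$$E(\widehat\Lambda\mid x,x')=\bar\Lambda,\qquad E\{\widehat T^2+(\widehat\Lambda-\bar\Lambda)^2\mid x,x'\}\le2\bar\Lambda-\bar\Gamma . \tag{13}$$
The entropy of the weights is at most $\log\log d$, so
$$\bar\Gamma\ge\max_m\Gamma^m-\log\log d/\log d. \tag{14}$$

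*Infinite information.* By Lemma 7 and (14), $\bar\Gamma\to\infty$ in probability. By (13), $\bar\Lambda\to\infty$ in probability and $\widehat T+c\widehat\Lambda=c\bar\Lambda+O_P(|\bar\Lambda|^{1/2})$. Lemma 3 then shows that, under the averaged alternative, all the $\widehat T_{ij}$ are positive with probability tending to one. On that event $m_>=0$ and $m_==2$, so $\hat\phi=1$. This proves both theorems when $\mathcal I=\infty$.

From now on, let $\mathcal I<\infty$. Then $ET^2\to\mathcal I_{ij}$ by direct calculation.

*Step 1: mean shift equals covariance with $T$.* Suppose that a statistic $G$, bounded for each $d$, satisfies $G(\mathbf X(C))=G+c\rho H+o(1)$ in $L^2$. Here $H$ is a function of $(Y,U)$, and the expansion is uniform over matrices $C$ whose only nonzero off-diagonal entries are $C_{ij}=C_{ji}=\rho\in[-1,1]$. Apply Lemma 1, given $U$, from $\rho=-1$ to $\rho=1$. The term $c\rho E(HT)$ integrates to zero, leaving
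$$EH=E(GT)+o(1). \tag{15}$$
By Lemma 3, this applies to $(G,H)=(\widehat T,\widehat\Lambda)$ and to $(t_U^m,\lambda_U^m)$.

*Step 2: $\widehat T$ approximates $T$.* Let $m$ be the candidate of Lemma 6. By (13), (14) and (15),
$$
\begin{aligned}
E(\widehat T-T)^2&\le ET^2-E\bar\Gamma+o(1)\le ET^2-E\Gamma^m+o(1)\\
&=E(t_U^m-T)^2+E(\lambda_U^m-\bar\lambda^m)^2+o(1)\le\eta+o(1).
\end{aligned}
$$
As $\eta$ is arbitrary, $E(\widehat T-T)^2\to0$.

*Step 3: $\widehat\Lambda$ approximates $\mathcal I_{ij}$.* For the same candidate, (15) gives $\lambda^\circ=\mathcal I_{ij}+O(\sqrt\eta)$. Let $h(y)=\tanh(y-\mathcal I_{ij})$. By Lemma 3 and (9), Step 1 also applies to
$$G=(\widehat T-t_U^m)h(\widehat\Lambda),\qquad H=(\widehat\Lambda-\lambda_U^m)h(\widehat\Lambda).$$
Hence $\limsup_dE\{(\widehat\Lambda-\mathcal I_{ij})\tanh(\widehat\Lambda-\mathcal I_{ij})\}=O(\sqrt\eta)$. Letting $\eta\to0$ shows that $\widehat\Lambda\to\mathcal I_{ij}$ in $L^1$. Together with Lemma 3, this yields
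$$\sup_CE\big|\widehat T_{ij}(\mathbf X(C))-T_{ij}-cC_{ij}\mathcal I_{ij}\big|\to0. \tag{16}$$

*Step 4: asymptotic normality.* The array $(T_{ij})$ is bounded in $L^2$. Let $T^\infty$ be a subsequential limit in law, with characteristic function $\chi$. Apply Lemma 1 to $\exp(\mathrm i\sum_{i'<j'}v_{i'j'}\widehat T_{i'j'})$, letting $C_{ij}$ move from $0$ to $\rho$ with all other correlations zero. By (16) and uniform integrability,
$$\chi(v)\big(e^{\mathrm ic\rho\mathcal I_{ij}v_{ij}}-1\big)=c\int_0^\rho e^{\mathrm icu\mathcal I_{ij}v_{ij}}du\;E\big[T_{ij}^\infty e^{\mathrm i\langle v,T^\infty\rangle}\big].$$
Differentiation at $\rho=0$ gives $\partial\chi/\partial v_{ij}=-\mathcal I_{ij}v_{ij}\chi$ for every pair. Hence $\chi(v)=\exp(-\frac12\sum\mathcal I_{ij}v_{ij}^2)$, which proves Theorem 1(a).

*Step 5: the power of $\hat\phi$.* The function $\phi^\circ$ is locally constant outside finitely many hyperplanes. By (16) and Step 4, under the averaged alternative,
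$$E\big|\hat\phi-\phi^\circ((T_{ij}+c\mathcal I_{ij})_{i<j})\big|\to0.$$
The subtracted term does not involve $\boldsymbol\theta$. Its mean, averaged over the $R_i$, tends to $\beta(c\sqrt{\mathcal I})$, because $\phi^\circ$ is unchanged when its argument is divided by $\sqrt{\mathcal I}$. Bounded convergence over the $R_i$ proves the first assertion of Theorem 2.

*Step 6: no test in $\mathcal D_\alpha$ does better.* Let $E_\rho$ denote expectation when the statistics are computed from $\mathbf X(C)$ with all correlations equal to $\rho\in[0,1]$. Write $\widehat T_+$, $T_+$ and $\mathcal I_+$ for sums over pairs. Let $A_K$ be the event $\sum|\widehat T_{ij}|\le K$. For any test $\phi$, put
$$h_\rho=\phi\,1_{A_K}\exp\{c(1-\rho)\widehat T_+-\tfrac12c^2(1-\rho^2)\mathcal I_+\}.$$
Both $h_\rho$ and its derivative in $\rho$ are bounded. By Lemma 1 and the product rule,
$$E_1h_1-E_0h_0=c\int_0^1E_\rho\big[h_\rho\,(T_+-\widehat T_++c\rho\mathcal I_+)\big]d\rho .$$
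By (16), the right side tends to zero uniformly in $\phi$. Thus
$$E_1(\phi1_{A_K})=E_0\big(\phi1_{A_K}e^{c\widehat T_+-c^2\mathcal I_+/2}\big)+o(1). \tag{17}$$

Under $E_0$, the law of the data is invariant under sign flips. For fixed $U$, the indicator $1_{A_K}$ is constant on each sign-flip orbit, and the exponential increases with $\widehat T_+$. We apply the Neyman–Pearson lemma on each orbit, as in Lehmann and Stein (1949). It shows that $\hat\phi$ maximizes the expectation on the right of (17) among tests whose orbit averages are at most $\alpha$. So, for any sequence $\phi_d\in\mathcal D_\alpha$,
$$\limsup_d\{E_1\phi_d-E_1\hat\phi\}\le\limsup_dE_1(1-1_{A_K}).$$
By (16), the right side tends to zero as $K\to\infty$. Fatou's lemma removes the conditioning on the $R_i$. With Lemma 2 and Step 5, this proves Theorem 1(b) and completes the proof of Theorem 2. $\square$

**Proof of Corollary 1:** Steps 2–4 and (9) give the limiting size and power of the stated test.

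Under $E_0$, the noise is the sum of $Z$ and an independent Gaussian white noise, so it satisfies (A1) and (A2). Any test valid throughout the model therefore has $E_0\phi\le\alpha$. Let $V$ be the exponential in (17). For every $t>0$,
$$\phi1_{A_K}V\le t\phi+\min\{(V-t)_+,e^{cK}\}.$$
Under $E_0$, $V$ converges in law to $V_\infty=\exp(\mu\xi-\mu^2/2)$, where $\xi$ is standard normal and $\mu=c\sqrt{\mathcal I_+}$. Letting $d$ and then $K$ diverge in (17) bounds the limiting power by $t\alpha+E(V_\infty-t)_+$. For $t=\exp(\mu z_\alpha-\mu^2/2)$, this equals $\Phi(\mu-z_\alpha)$. $\square$
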